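\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\fh}[1]{\widehat f_{n_1}^{(#1)}}

\begin{document}

\title{\bf A Short Proof of the Consistency of Targeted Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When prediction matters more in some regions than in others, regression procedures can be compared under a weighted $L_2$ loss. Zhang, Ding and Yang showed that targeted cross-validation identifies the best procedure under this loss, even when the weight, the distribution and the winner change with the sample size and the winning margin shrinks to zero. We prove their theorem from the first two moments of one random variable and a single use of Chebyshev's inequality. The resulting finite-sample bound has two terms, one for each of the theorem's requirements on the data splitting.

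The original proof takes the margin sequence to be bounded. We show that the original statement is false without this convention. Our formulation coincides with the original for bounded margins and remains valid for unbounded ones, and neither of its requirements can be relaxed in general.
\end{abstract}

\section{Introduction}

Cross-validation (CV) is often used to decide which of several regression procedures is the most accurate. Whether the decision is correct with probability tending to one depends on how many observations are reserved for evaluation.

For linear models, this dependence was established by \cite{shao1993}. General procedures were treated by \cite{yang2007} and, in high dimensions, by \cite{zhang2015}. A brief argument for procedures with exact polynomial rates appears in \cite{wager2020}, and \citet[Section~3]{lei2025} gives a streamlined and strengthened version of Yang's theorem. Recently, \cite{zheng2026} obtained consistency results under covariate perturbations. A survey of the earlier literature is provided by \cite{arlot2010}.

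The targeted CV (TCV) of \cite{zhang2023} weights the prediction errors according to the region of interest. Their main theorem allows a triangular array, increasingly concentrated weights and a vanishing margin between the candidates. It assumes neither a sup-norm bound nor an upper rate for the losses. Its proof takes several pages, most of which compare empirical losses with population losses.

In this note, we show that those comparisons can be skipped. Given the training data, the difference of two TCV scores is a sum of independent variables. The hypotheses bound the mean of each variable from below and its second moment from above, both in terms of the realized loss of the worse candidate. The theorem follows on taking the ratio.

The tools are classical. Bounding the second moment of a loss difference is a standard step toward hold-out oracle inequalities \citep{gyorfi2002,vaart2006}. The ratio of the mean to the standard deviation of a difference of CV scores was emphasized by \cite{arlot2016}, and Theorem~4 of \cite{zheng2026} uses such a ratio as a consistency criterion for adversarial versions of CV. Our contribution is to show that one direct estimate of this ratio yields the whole TCV theorem, and to settle the case of unbounded margins.

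Section~\ref{set} describes the setting. Section~\ref{result} states the theorem and compares the proofs, and Section~\ref{conclusion} closes the discussion. The theorem is proved in Section~\ref{proofmain}. The last two sections prove supplementary results, on which that proof does not depend.

\section{Problem}\label{set}

We adopt the setting of \cite{zhang2023}. At sample size $n$, the observations are i.i.d.\ pairs satisfying
\[
Y_i=f(\bm X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid\bm X_i)=0,\qquad 1\le i\le n.
\]
Their distribution, including $f$, may change with $n$. A weight function $W_n\ge0$ is given, with $EW_n(\bm X_1)=1$ and finite essential supremum $S_{W_n}$. For $r=2,4$, write
\[
\|h\|_{r,W_n}=\Bigl(\int W_n(\bm x)\,|h(\bm x)|^r\,P_{\bm X}(d\bm x)\Bigr)^{1/r}.
\]
The candidate procedures $\delta_j$, $j\in\mathcal J=\{1,\dots,m\}$, may also change with $n$, while $m$ stays bounded.

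The data are divided, independently of their values, into a training set of size $n_1$ and a test set of size $n_2=n-n_1$. The test observations are labeled $n_1+1,\dots,n$. Let $Z$ denote the training data together with any independent randomization used by the procedures. Let $\fh{j}$ be the fit of $\delta_j$ based on $Z$, and let
\[
L_j=\|f-\fh{j}\|_{2,W_n}.
\]

\cite{zhang2023} formulate their hypotheses for training sizes in a range $l_n\le n_1<n$. We fix an arbitrary sequence $n_1=n_1(n)$ in that range and use the hypotheses only along it. If they hold for every such sequence, so does the conclusion. Accordingly, we abbreviate their positive sequences $c_{(n_1,n)}$ and $q_{(n_1,n)}$ to $c_n$ and $q_n$.

\begin{definition}[Best candidate]\label{best}
Let $g_n\in\mathcal J$ and $\mathcal J_b=\mathcal J\setminus\{g_n\}$. We call $\delta_{g_n}$ best with margin $c_n$ if, for every sequence of rivals $b_n\in\mathcal J_b$,
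\[
P\bigl(L_{b_n}\ge(1+c_n)L_{g_n}\bigr)\to1 .
\]
\end{definition}

It is convenient to express the margin as a fraction of the larger loss. With
\[
\gamma_n=\frac{c_n}{1+c_n}\in(0,1),
\]
the event in Definition~\ref{best} reads $L_{g_n}\le(1-\gamma_n)L_{b_n}$.

\section{Method and Main Result}\label{result}

Section~\ref{method} recalls the TCV, and Section~\ref{main} gives the consistency theorem. Section~\ref{sharp} explains why the theorem is stated with $\gamma_n$. Section~\ref{growing} records an extension to long lists of candidates.

\subsection{Targeted cross-validation}\label{method}

The TCV chooses an index $j$ that minimizes
\[
TCV_{W_n}(\fh{j})=\sum_{i=n_1+1}^n W_n(\bm X_i)\bigl(Y_i-\fh{j}(\bm X_i)\bigr)^2,
\]
with ties broken in any way.

\subsection{The main theorem}\label{main}

The following definition and conditions are those of \cite{zhang2023}.

\begin{definition}[$W_n$-consistency]
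Suppose that $\delta_{g_n}$ is best in the sense of Definition~\ref{best}. A rule is $W_n$-consistent if it chooses $\delta_{g_n}$ with probability tending to one.
\end{definition}

\begin{condition}[Noise level]\label{c1}
For some constant $\overline\sigma^2$, we have $E(\varepsilon_i^2\mid\bm X_i)\le\overline\sigma^2$ almost surely for all $i$ and $n$.
\end{condition}

\begin{condition}[Ratio of the $L_4$ and $L_2$ losses]\label{c2}
For some positive sequence $M_n$,
\[
R_n:=\max_{j\in\mathcal J}\frac{\|f-\fh{j}\|_{4,W_n}}{\|f-\fh{j}\|_{2,W_n}}=O_p(M_n).
\]
\end{condition}

\begin{condition}[Lower rate for the rivals]\label{c3}
For some positive sequence $q_n$ and every sequence $b_n\in\mathcal J_b$, we have $1/L_{b_n}=O_p(1/q_n)$. That is, for each $\epsilon>0$ there is $a>0$ with $P(L_{b_n}\ge aq_n)\ge1-\epsilon$ for all large $n$.
\end{condition}

In Condition~\ref{c2} we read $0/0$ as $1$ and $\infty/\infty$ as $\infty$, so all the losses are finite when $R_n<\infty$.

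\begin{theorem}[$W_n$-consistency of the TCV]\label{thm}
Let $\delta_{g_n}$ be best with margin $c_n$, and let Conditions~\ref{c1}--\ref{c3} hold. The TCV is $W_n$-consistent provided that
\begin{description}
\item[(i)] $n_2\gamma_n^2/(S_{W_n}M_n^4)\to\infty$,
\item[(ii)] $n_2(\gamma_nq_n)^2/S_{W_n}\to\infty$.
\end{description}
If $c_n$ is bounded, $\gamma_n$ may be replaced by $c_n$ in both requirements.
\end{theorem}

The last sentence holds because $c_n/(1+\sup_kc_k)\le\gamma_n\le c_n$. It is Theorem~1 of \cite{zhang2023}, with the boundedness convention of their proof made explicit. The complete proof is in Section~\ref{proofmain}.

The argument is simpler than the original in three respects. First, it conditions only on the training data. The original also conditions on the test predictors, which puts a difference of empirical losses in the denominator of Chebyshev's bound. Controlling that denominator takes two more applications of the inequality and three auxiliary sequences. Here the denominator is a difference of population losses, which Definition~\ref{best} already controls. Second, the noise and the randomness of the test predictors are handled in the same line, since their contributions are orthogonal. Third, both moments are bounded in terms of the same realized loss, so no separate deviation bounds have to be matched.

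Among the related results, Proposition~2 of \cite{wager2020} and Theorem~1 of \cite{zheng2026} are proved by treating the empirical losses and the noise term separately, on a deterministic scale. They assume exact rates and a margin that does not vanish, and the latter also assumes a sup-norm bound. We need neither this separation nor these assumptions. Theorem~4 of \cite{zheng2026} takes as a hypothesis that the ratio of variance to squared mean vanishes, which is what has to be proved here. We make no comparison with the details of the proof of Yang's theorem in \cite{lei2025}, which we have not examined.

\subsection{Unbounded margins and the necessity of the requirements}\label{sharp}

\cite{zhang2023} state (i) and (ii) with $c_n$, and they introduce the boundedness of $c_n$ during the proof as involving no loss of generality. Truncating $c_n$ preserves Definition~\ref{best}, but it may destroy (i) and (ii). In fact, the statement with an unbounded $c_n$ in place of $\gamma_n$ is false.

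To see this, take $W_n\equiv1$, $f\equiv0$, standard normal errors, and the constant fits $\fh{1}\equiv-n^{-3}$ and $\fh{2}\equiv n^{-1}$. Then $\delta_1$ is best with margin $c_n=n^2-1$, and the conditions hold with $M_n=1$ and $q_n=1/n$. For every choice of $n_1<n$, both $n_2c_n^2$ and $n_2(c_nq_n)^2$ diverge. However, the TCV chooses $\delta_2$ whenever the mean of the test responses exceeds $(n^{-1}-n^{-3})/2$. Since $\sqrt{n_2}/n\to0$, the probability of this event tends to $1/2$.

The next result shows that $\gamma_n$ is the correct quantity for every margin sequence, already for the constant weight.

\begin{proposition}[Necessity of the requirements]\label{prop}
Let the splitting sizes and positive sequences $c_n$, $q_n$, $M_n$ with $M_n^4\ge2$ be given. Suppose that (i) or (ii) fails for $S_{W_n}=1$. Then there is a problem with $W_n\equiv1$ and two candidates in which $\delta_1$ is best with margin $c_n$, Conditions~\ref{c1}--\ref{c3} hold with the given sequences, and the TCV is not $W_n$-consistent.
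\end{proposition}

An earlier necessity result, for the splitting ratio in a normal mean problem, is Proposition~1 of \cite{yang2007}.

\subsection{A growing list of candidates}\label{growing}

\cite{zhang2023} raise the question of letting $m$ increase with $n$. Our bound for a single rival is explicit, so it can be summed over the rivals, in the manner of the criterion in Theorem~4 of \cite{zheng2026}.

\begin{corollary}[Consistency with many candidates]\label{cor}
Let $m=m_n$ be arbitrary, and put $L_*=\min_{j\in\mathcal J_b}L_j$. Suppose that Conditions~\ref{c1} and~\ref{c2} hold, that $P(L_*\ge(1+c_n)L_{g_n})\to1$, and that $1/L_*=O_p(1/q_n)$. If (i) and (ii) hold with $n_2/m_n$ in place of $n_2$, then the TCV is $W_n$-consistent.
\end{corollary}

\section{Concluding Remarks}\label{conclusion}

The consistency of the TCV follows from two moments of a score difference. The calculation also shows the role of each requirement: (i) controls the randomness of the test predictors, and (ii) controls the noise. The factor $S_{W_n}$ arises only from the inequality $W_n^2\le S_{W_n}W_n$. We do not claim that the factor $m_n$ in Corollary~\ref{cor} is optimal, and its best form under these weak moment conditions would be worth determining.

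\section{Proof of the Main Theorem}\label{proofmain}

Fix a sequence of rivals $b_n\in\mathcal J_b$, and put $u=f-\fh{b_n}$ and $v=f-\fh{g_n}$. We write $W,S,R,\gamma$ for $W_n,S_{W_n},R_n,\gamma_n$, and $\|\cdot\|$ for $\|\cdot\|_{2,W_n}$. The two residuals at $\bm X_i$ are $\varepsilon_i+u(\bm X_i)$ and $\varepsilon_i+v(\bm X_i)$. Hence $D=TCV_{W_n}(\fh{b_n})-TCV_{W_n}(\fh{g_n})$ is the sum over the test set of
\[
\xi_i=W(\bm X_i)\bigl\{(u^2-v^2)(\bm X_i)+2\varepsilon_i\,(u-v)(\bm X_i)\bigr\}.
\]

Let $G$ be the event that $\|v\|\le(1-\gamma)\|u\|$, $R<\infty$ and $\|u\|>0$. It is determined by $Z$, and $P(G)\to1$ by Definition~\ref{best} and Conditions~\ref{c2} and~\ref{c3}. Condition on $Z$, indicated by a subscript, and suppose that $G$ occurs. Then $u$ and $v$ are fixed functions and the $\xi_i$ are independent. Since $E(\varepsilon_i\mid\bm X_i)=0$, the terms linear in $\varepsilon_i$ contribute nothing to the means of $\xi_i$ and $\xi_i^2$. Therefore
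\begin{align}
E_Z\,\xi_i&=\|u\|^2-\|v\|^2\ \ge\ \gamma\|u\|^2,\label{mean}\\
E_Z\,\xi_i^2&\le S\bigl(\|u^2-v^2\|^2+4\overline\sigma^2\|u-v\|^2\bigr)
\ \le\ S\bigl(2R^4\|u\|^4+16\overline\sigma^2\|u\|^2\bigr).\label{second}
\end{align}
The first inequality in \eqref{second} uses $W^2\le SW$ and Condition~\ref{c1}. The second uses $(u^2-v^2)^2\le u^4+v^4$, the definition of $R$, and $\|v\|\le\|u\|$. By \eqref{mean}, \eqref{second} and Chebyshev's inequality, on $G$ we have
\begin{equation}\label{bound}
P_Z(D\le0)\le\frac{\operatorname{Var}_Z(D)}{(E_ZD)^2}
\le\frac{2SR^4}{n_2\gamma^2}+\frac{16\overline\sigma^2S}{n_2\gamma^2\|u\|^2}.
\end{equation}
Because $R=O_p(M_n)$ and $1/\|u\|=O_p(1/q_n)$, the two terms tend to zero in probability by (i) and (ii), respectively. Thus $P_Z(D\le0)\to0$ in probability, and bounded convergence gives $P(D\le0)\to0$. The number of rivals is bounded, so with probability tending to one $\delta_{g_n}$ has a strictly smaller score than all of them. \qed

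\section{Proof of Proposition~\ref{prop}}

Take $f\equiv0$, $W_n\equiv1$ and $X_i$ uniform on $(0,1)$. In both constructions below, the losses of $\delta_1$ and $\delta_2$ are $(1-\gamma_n)q_n$ and $q_n$, and $R_n\le M_n$. So Definition~\ref{best} and Conditions~\ref{c1}--\ref{c3} hold.

Suppose that (i) fails. Let $\varepsilon_i=0$ and $p=M_n^{-4}\le1/2$, and take
\[
\fh{1}\equiv(1-\gamma_n)q_n,\qquad \fh{2}(x)=q_np^{-1/2}\,\mathbf 1(x\le p).
\]
The number $N$ of test points in $(0,p]$ is binomial with mean $\lambda=n_2p$. The candidate $\delta_2$ has the strictly smaller score exactly when $N<(1-\gamma_n)^2\lambda$. Pass to a subsequence on which $\lambda\gamma_n^2$ is bounded and $\lambda$ either is bounded or tends to infinity. In the first case, $P(N=0)=(1-p)^{n_2}\ge4^{-\lambda}$ stays away from zero. In the second case,
\[
(1-\gamma_n)^2\lambda\ge\lambda-2\gamma_n\lambda=\lambda-O(\sqrt\lambda),
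\qquad \operatorname{Var}(N)\ge\lambda/2\to\infty,
\]
so the central limit theorem keeps $P(N<(1-\gamma_n)^2\lambda)$ away from zero.

Suppose that (ii) fails. Let the errors be standard normal and independent of the predictors, and take $\fh{1}\equiv-(1-\gamma_n)q_n$ and $\fh{2}\equiv q_n$. The TCV chooses $\delta_2$ when the mean of the test responses exceeds the midpoint $\gamma_nq_n/2$ of the two constants. With $\Phi$ the standard normal distribution function, this event has probability $1-\Phi(\sqrt{n_2}\,\gamma_nq_n/2)$, which does not tend to zero. \qed

\section{Proof of Corollary~\ref{cor}}

With probability tending to one, $L_*\ge(1+c_n)L_{g_n}$, $R_n<\infty$ and $L_*>0$. On this event, \eqref{bound} holds for every rival. The conditional probability of a wrong selection is then at most
\[
\frac{m_nS_{W_n}}{n_2\gamma_n^2}\Bigl(2R_n^4+\frac{16\overline\sigma^2}{L_*^2}\Bigr)=o_p(1),
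\]
and the result follows by bounded convergence. \qed

\end{document}
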